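# Exact Limits of Feature Selection Beyond the Effective Sample Size in Gaussian Varying Coefficient Models with a Discrete Index

Claude

*Autonomous unpublished manuscript*

## Abstract

We study feature screening and variable selection for ultrahigh dimensional varying coefficient models that are larger than the effective sample size. The index variable has $m$ levels, with $k$ Gaussian observations at each. The covariance matrix of the $p$ predictors is unknown and may change with the level, and its eigenvalues lie in a known interval with endpoint ratio $\kappa$. We let $m$ grow at most polynomially, and $\log p$ subpolynomially, in $k$.

Suppose predictors are ranked by their correlation with the response given the index and $s$ other predictors, where $k/s\to\lambda\in(0,1)$. We prove that the smallest mean squared correlation that can be ranked consistently above negligible ones is $(k\sqrt m)^{-\omega+o(1)}$. The exponent $\omega=\omega(\lambda,\kappa)$ is an explicit ratio of elliptic integrals.

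The same exponent settles two further problems. If $m=k^{\nu+o(1)}$ with $\nu>0$, then $s$ active predictors with coefficients of order $s^{-1/2}$ can be selected exactly in polynomial time when $\omega>2/(2+\nu)$, and by no method when $\omega<2/(2+\nu)$. In an ordinary linear model with $k$ observations and $s$ predictors, the minimax mean squared error for one coefficient, and for the error variance, is $k^{-\omega+o(1)}$.

**Key Words:** Conditional correlation, effective sample size, harmonic measure, ranking consistency, unknown covariance, varying coefficient models.

## 1. Introduction

Varying coefficient models allow the effects of many predictors, such as genetic markers, to change with an index variable $u$, such as age. For ultrahigh dimensional predictors, Liu, Li and Wu (2013) proposed screening by the mean squared conditional correlation with the response (CC-SIS), and proved ranking consistency and sure screening under marginal conditions. Two further parts of their method came without theory. One is an iterative step that adjusts for predictors already selected. The other is the advice to keep the selected model below the effective sample size $nh$, where $h$ is the bandwidth.

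This advice raises a basic question. Is the effective sample size a limit of the problem, or only of the method? A local regression with more predictors than observations cannot be fitted. On the other hand, the active set is shared by all values of $u$, and weak evidence about it can be pooled. The difficulty is that the correlations among the predictors are unknown and may themselves depend on $u$.

Earlier work does not answer this question. Fan, Ma and Dai (2014) extended the marginal screening of Fan and Lv (2008) to varying coefficient models. Cheng, Honda and Zhang (2016) analyzed forward selection with a polylogarithmic number of active predictors. Barut, Fan and Verhasselt (2016) studied screening given a set of predictors small enough to be fitted. For a discrete index the problem is one of common support recovery, where the guarantees of Obozinski, Wainwright and Jordan (2011) need more observations per task than active predictors.

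Ramesh, Murthy and Tyagi (2021) went below that point for isotropic designs and sub-Gaussian random coefficients. With $s$ active predictors and $(\log s)^2\le k<s/2$ observations per task, they showed that the order of $(s/k)^2\log\{s(p-s)\}$ tasks is necessary and sufficient. Thus the effective sample size is no barrier for isotropic designs.

Unknown covariance is an obstacle already in a single linear model with more predictors than observations and no sparsity. With known covariance, Dicker (2014) obtained the root-$n$ rate for the error variance. Celentano and Montanari (2024) and Chen, Liu and Mukherjee (2024) treat individual coefficients in this regime, also using knowledge of the covariance. Verzelen and Gassiat (2018) showed that, without such knowledge, the explained variance cannot be estimated consistently when the dimension exceeds the sample size by a polynomial factor.

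The closest work to ours is that of Kong and Valiant (2018). They estimate the error variance by approximating the inverse covariance with a polynomial of degree $L$ and estimating each term without bias. Their error bound contains a factor $L^{O(L)}$. When dimension and sample size are proportional, it gives consistency but no polynomial rate.

We determine the exact price of unknown covariance in this proportional regime, for Gaussian data, a bounded condition number and a discrete index. Theorem 1 gives the exponent of the weakest conditional correlation that can be ranked consistently. Theorem 2 shows that, for effects of comparable size and polynomially many levels, the largest selectable model is an explicit constant multiple of the effective sample size. The constant is finite and strictly larger than one. Theorem 3 gives the minimax exponent for a coefficient and for the error variance in a linear model. In particular, a polynomial rate is attainable there, but the root-$n$ rate is not.

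Our upper bounds build on the polynomial method of Kong and Valiant (2018) and the higher order U-statistics of Robins et al. (2008). Sums over self-avoiding paths of logarithmic length, computed by color coding (Alon, Yuster and Zwick, 1995), were used for sharp thresholds by Hopkins and Steurer (2017). The approximation tools come from Zolotarev's problem (Gonchar, 1969; Saff and Totik, 1997). Minimax exponents of complex-analytic origin also appear in Polyanskiy, Suresh and Wu (2017).

Two ingredients make the bounds match. The first is a moment bound showing that the cost of estimating a polynomial of the covariance is controlled by its maximum on a certain disc. The second is a prior on the covariance under which the marginal likelihood is explicit, and which turns the lower bound into a problem of rational approximation.

Section 2 presents the screening procedure and its optimality. Section 3 treats iterative selection and linear models and evaluates the constants, and Section 4 concludes. All proofs are in the appendices.

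## 2. A Conditional Feature Screening Procedure

Consider the model
$$y=\beta_0(u)+\mathbf x^T\boldsymbol\beta(u)+\varepsilon,\qquad E(\varepsilon\mid\mathbf x,u)=0,\tag{2.1}$$
where $\mathbf x\in\mathbb R^p$ and $u\in\{1,\dots,m\}$. We have $n=km$ independent observations, $k$ at each level. Thus $m$ plays the role of $1/h$, and $k$ is the effective sample size. No smoothness across levels is assumed.

Write $\Sigma(u)=\operatorname{cov}(\mathbf x\mid u)$, $\boldsymbol\gamma(u)=\operatorname{cov}(\mathbf x,y\mid u)$ and $\mathcal M_*=\{j:\beta_j(u)\ne0\text{ for some }u\}$. Given a set $A$ of selected predictors, the utility of $j\notin A$ is
$$\rho_j^*=\frac1m\sum_{u=1}^m\operatorname{corr}^2(x_j,y\mid\mathbf x_A,u).$$
For $A=\emptyset$ this is the CC-SIS utility.

When $|A|>k$, the sample covariance of $\mathbf x_A$ at each level is singular. We therefore replace $\Sigma_{AA}^{-1}$ by $Q(I-\Sigma_{AA})$, where the real polynomial $Q(w)=\sum_{l=0}^Lc_lw^l$ approximates $1/(1-w)$. At each level define $\boldsymbol\varphi\in\mathbb R^p$ by
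$$\boldsymbol\varphi_A=Q(I-\Sigma_{AA})\boldsymbol\gamma_A,\qquad \varphi_j=\gamma_j-\Sigma_{jA}\boldsymbol\varphi_A\quad(j\notin A).\tag{2.2}$$
Then $\boldsymbol\varphi_A$ approximates the coefficients of the regression of $y$ on $\mathbf x_A$, and the other entries approximate partial covariances.

The data will be Gaussian. Orthonormal contrasts within each level remove the means at the cost of one observation, so we treat the data as centered. For a tuple $\mathbf i=(i_0,\dots,i_{L+1})$ of distinct observations from one level, put
$$\mathbf h_A(\mathbf i)=\sum_{l=0}^Lc_l\,(I-\mathbf x_{i_lA}\mathbf x_{i_lA}^T)\cdots(I-\mathbf x_{i_1A}\mathbf x_{i_1A}^T)\,\mathbf x_{i_0A}\,y_{i_0},$$
$$h_j(\mathbf i)=x_{i_0j}\,y_{i_0}-x_{i_{L+1}j}\,\mathbf x_{i_{L+1}A}^T\mathbf h_A(\mathbf i)\qquad(j\notin A).$$
Let $T_j(u)$ be the average of $h_j(\mathbf i)h_j(\mathbf i')$ over all pairs of disjoint tuples at level $u$. Our screening statistic is
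$$\widehat\Phi_j=\frac1m\sum_uT_j(u),\qquad\text{which is unbiased for}\qquad\Phi_j=\frac1m\sum_u\varphi_j(u)^2.\tag{2.3}$$

**Remark.** We will take $L=O(\log k)$. For the polynomials and sets used below, Lemma 6 computes all the $\widehat\Phi_j$ to sufficient accuracy with $pm\,k^{O(1)}$ arithmetic operations.

We use the following conditions, in which $\kappa>1$ and $K\ge4$ are fixed and known.

**(C1)** Given $u$, the vector $(y,\mathbf x)$ is Gaussian, the eigenvalues of $\Sigma(u)$ lie in $[1/\kappa,1]$, and $1/K\le\operatorname{var}(\varepsilon\mid u)\le\operatorname{var}(y\mid u)\le K$.

**(C2)** As $k\to\infty$, we have $k/s\to\lambda\in(0,1)$, $m=k^{\nu+o(1)}$ for some $\nu\in[0,\infty)$, $p\ge2s$ and $\log p=k^{o(1)}$.

The upper endpoint in (C1) only fixes the scale. The matrices $\Sigma(1),\dots,\Sigma(m)$ need not be sparse or related to each other. In (C2), $s$ is the size of the conditioning set in this section and the size of the model in Section 3.

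Define $\omega=\omega(\lambda,\kappa)$ as the probability that planar Brownian motion started at $1$ reaches the circle $|w|=\lambda^{-1/2}$ before the segment $[0,1-1/\kappa]$. Appendix A shows that
$$\omega=\frac{\int_{t_0}^{0}\{(t-t_0)(t_--t)(t_+-t)\}^{-1/2}dt}{\int_{t_0}^{t_-}\{(t-t_0)(t_--t)(t_+-t)\}^{-1/2}dt},\tag{2.4}$$
where
$$t_\pm=(1\pm\sqrt\lambda)^2,\qquad t_0=t_0(\lambda,\kappa)=-\frac{1-\lambda+\lambda/\kappa}{\kappa-1}.$$

**Theorem 1.** *(Ranking Consistency Boundary) Assume (C2). Fix a set $A$ of $s$ predictors and a constant $\eta>0$.*

*(i) There is a polynomial $Q$ of degree $O(\log k)$, depending only on $k,m,\lambda,\kappa,\eta$, with the following property. For every sequence of models satisfying (C1) and*
$$\min_{j\in\mathcal M_*\setminus A}\rho_j^*\ge(k\sqrt m)^{-\omega+\eta},\qquad\max_{j\notin\mathcal M_*\cup A}\rho_j^*=o\Big(\min_{j\in\mathcal M_*\setminus A}\rho_j^*\Big),\tag{2.5}$$
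*we have*
$$P\Big(\min_{j\in\mathcal M_*\setminus A}\widehat\Phi_j>\max_{j\notin\mathcal M_*\cup A}\widehat\Phi_j\Big)\to1.$$

*(ii) Consider the models satisfying (C1) in which exactly one predictor outside $A$ is active, its utility is at least $(k\sqrt m)^{-\omega-\eta}$, and all other utilities are zero. For any data-dependent set $\widehat{\mathcal M}$ of size at most $d=o(k/\log k)$, the infimum of $P(\mathcal M_*\setminus A\subset\widehat{\mathcal M})$ over these models tends to zero.*

The exponent has a simple meaning. The bias of (2.2) is governed by the error of $Q$ on the segment $[0,1-1/\kappa]$. The noise is governed by the size of $Q$ on the disc of radius $\sqrt{s/k}$. When $s>k$, this disc contains the pole of $1/(1-w)$, so an accurate $Q$ must be large there. Harmonic measure gives the exact exchange rate between the two, and part (ii) shows that no other method does better.

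## 3. Extensions and Numerical Values

### 3.1. Iterative screening and the largest selectable model

We now drop the assumption that $A$ is given, and consider many effects of comparable size.

**(C3)** $|\mathcal M_*|\le s$, and every $j\in\mathcal M_*$ satisfies $m^{-1}\sum_u\beta_j(u)^2\ge1/(Ks)$ and $\max_u\beta_j(u)^2\le K/s$.

Put $c_*=1/(8\kappa K^{3/2})$ and $J=\lceil(\log k)^2\rceil$. The procedure uses a coarse polynomial $Q_1$ and a fine polynomial $Q_2$, both specified in Appendix B.

1. Split the levels at random into $2J+2$ batches of equal size, discarding any remainder. Each evaluation of (2.3) below averages over a new batch. Start with $A=\emptyset$.
2. Repeat $J$ times: compute (2.3) with $Q_1$, and add every $j\notin A$ with $\widehat\Phi_j\ge c_*^2/s$.
3. Compute (2.3) once more with $Q_1$, and delete every $j\in A$ with $\widehat\Phi_j<c_*^2/s$.
4. Starting from the current $A$, repeat steps 2 and 3 with $Q_2$. Return $\widehat{\mathcal M}=A$.

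As $\lambda$ runs over $(0,1)$, the function $\omega(\lambda,\kappa)$ increases continuously and strictly from $0$ to $1$. For $\nu>0$ there is therefore a unique $\lambda_*\in(0,1)$ with
$$\omega(\lambda_*,\kappa)=\frac2{2+\nu}.\tag{3.1}$$

**Theorem 2.** *(Largest Selectable Model) Assume (C2) with $\nu>0$. The infima below are over all models satisfying (C1) and (C3).*

*(i) If $\lambda>\lambda_*$, the procedure above satisfies $\inf P(\widehat{\mathcal M}=\mathcal M_*)\to1$.*

*(ii) If $\lambda<\lambda_*$, every data-dependent set $\widehat{\mathcal M}$ of size at most $s+d$, where $d=o(s/\log s)$, satisfies $\inf P(\mathcal M_*\subset\widehat{\mathcal M})\to0$. In particular, consistent selection and consistent ranking are both impossible.*

The largest selectable model thus has $\{1+o(1)\}k/\lambda_*$ active predictors. Since $\lambda_*<1$, exact selection is possible although least squares on the true model cannot be computed at any level. Since $\lambda_*>0$, polynomially many levels buy only a constant factor, in contrast with the isotropic case.

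### 3.2. Linear models with more predictors than observations

With a single level, the same tools give the minimax exponent for two classical estimation problems.

**Theorem 3.** *(Minimax Exponent in Linear Models) Let $m=1$, $p=s$ and $k/s\to\lambda\in(0,1)$. Let $\psi$ be either the coefficient $\beta_1$ or the error variance $\operatorname{var}(\varepsilon)$. Over all models satisfying (C1),*
$$\inf_{\widehat\psi}\sup E(\widehat\psi-\psi)^2=k^{-\omega(\lambda,\kappa)+o(1)}.$$

No sparsity is assumed here. Because $0<\omega<1$, the root-$k$ rate is lost for every limiting ratio $s/k>1$ and every $\kappa>1$.

### 3.3. Numerical values

Table 1 evaluates (2.4) and (3.1). The case $\nu=1/4$ corresponds to $m=n^{1/5}$ and $k=n^{4/5}$, the scaling of Liu, Li and Wu (2013). The value $49/9$ is the limiting condition number of the correlation matrix $(0.4^{|i-j|})$ used in their simulations.

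**Table 1.** The exponent $\omega$ and the largest ratio $s/k=1/\lambda_*$.

| $\kappa$ | $\omega$ at $s=2k$ | $1/\lambda_*$ at $\nu=1/4$ | $1/\lambda_*$ at $\nu=2$ |
|---|---|---|---|
| $2$ | 0.78 | 1.33 | 18.9 |
| $49/9$ | 0.56 | 1.09 | 2.62 |

## 4. Summary

For Gaussian varying coefficient models with a discrete index and unknown, well-conditioned covariances, a single harmonic measure describes what can be learned when the model size is a fixed multiple, greater than one, of the effective sample size. It gives the exponent for conditional ranking, the sharp constant for exact selection of comparable effects, and the minimax exponent in linear models.

The results do not identify the factors $k^{o(1)}$ or decide the boundary case $\lambda=\lambda_*$. They also do not cover a continuous index, non-Gaussian data, or screening lists longer than those in Theorems 1(ii) and 2(ii).

## Appendices

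### Appendix A: Some Technical Lemmas

The symbols $c$ and $C$ denote positive constants that do not depend on $k$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|Z\|_N=(E|Z|^N)^{1/N}$. We use two standard inequalities.

- For martingale differences $Z_i$ and $N\ge2$, $\|\sum Z_i\|_N^2\le(N-1)\sum\|Z_i\|_N^2$ (Rio, 2009).
- The singular values of a $k\times D$ standard Gaussian matrix with $D\ge k$ lie within $\sqrt k+x$ of $\sqrt D$, except with probability at most $2e^{-x^2/2}$ (Davidson and Szarek, 2001).

We first verify (2.4). Let $p_1<p_2<0<p_3<p_4$. The Schwarz–Christoffel integral of $\prod_i(t-p_i)^{-1/2}$ maps the upper half-plane onto a rectangle, with $[p_1,p_2]$ and $[p_3,p_4]$ going to opposite sides. In the complement of these two intervals, the harmonic measure of $[p_3,p_4]$ seen from $0$ is therefore
$$\int_{p_2}^0\prod_i|t-p_i|^{-1/2}dt\Big/\int_{p_2}^{p_3}\prod_i|t-p_i|^{-1/2}dt.\tag{A.1}$$
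This is continuous in the endpoints, including at $p_1=-\infty$, where the first factor is omitted.

The map $t=1+\lambda-1/w-\lambda w$ takes the disc $|w|<\lambda^{-1/2}$ conformally onto the complement of $[t_-,t_+]$ in the sphere. It sends $1$ to $0$ and $[0,1-1/\kappa]$ to $[-\infty,t_0]$. This proves (2.4).

The maximum principle shows that $\omega$ increases strictly with $\lambda$. As $\lambda\to1$ we have $t_-\to0$, so $\omega\to1$. As $\lambda\to0$ the denominator of (2.4) diverges and the numerator stays bounded, so $\omega\to0$.

**Lemma 1.** *Let $S\subset[0,1)$ be a nondegenerate closed interval and let $\max S<z_*<1$. Let $\bar\omega$ be the harmonic measure of the unit circle, seen from $z_*$ in the unit disc minus $S$. There are a constant $\alpha>0$ and, for each $r$, distinct points $z_1,\dots,z_r\in S$ such that $B(z)=\prod_l(z-z_l)/(1-z_lz)$ satisfies*
$$\max_S|B|\le e^{-\alpha r+o(r)},\qquad\min_l|B'(z_l)|\ge e^{-\alpha(r+1)},\qquad B(z_*)=e^{-\alpha(1-\bar\omega)r+o(r)}.$$

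*Proof.* Let $G(z,w)=\log|(1-zw)/(z-w)|$ for real $w$. The harmonic measure of $S$, extended by $1$ on $S$, is continuous and superharmonic and vanishes on the circle. By the Riesz decomposition it equals $\alpha^{-1}\int G(z,w)\,d\mu(w)$ for some $\alpha>0$ and some probability measure $\mu$ on $S$. The potential is finite, so $\mu$ has no atoms. Choose $z_1<\dots<z_r$ that divide $S$ into $r+1$ gaps of equal mass. Weak convergence to $\mu$ gives the third assertion.

For real $z$, the function $G(z,\cdot)$ is nonnegative and decreases away from $z$. Compare each $z_i$, $i\neq l$, with its adjacent gap on the side facing $z_l$. This gives $\sum_{i\ne l}G(z_l,z_i)\le(r+1)\alpha$, which implies the second assertion.

For $z\in S$, compare each $z_i$ with its adjacent gap on the side away from $z$. These gaps cover $S$ except for one gap $S_z$ containing $z$. Hence
$$\sum_iG(z,z_i)\ge(r+1)\Big\{\alpha-\int_{S_z}G(z,w)\,d\mu(w)\Big\}.$$
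By Dini's theorem, $\int\min\{G(z,w),M\}\,d\mu(w)\to\alpha$ uniformly on $S$ as $M\to\infty$. Since $\mu(S_z)=1/(r+1)$, the integral over $S_z$ tends to zero uniformly in $z$. This proves the first assertion. □

**Lemma 2.** *Fix $R>1$ and put $\omega_R=\omega(R^{-2},\kappa)$. As $\delta\to0$, there are real polynomials $Q$ of degree $O\{\log(1/\delta)\}$ with*
$$\max_{0\le w\le1-1/\kappa}\Big|Q(w)-\frac1{1-w}\Big|\le\delta,\qquad\max_{|w|\le R}|Q(w)|\le\delta^{1-1/\omega_R-o(1)}.$$

*Proof.* Apply Lemma 1 with $S=[0,(1-1/\kappa)/R]$ and $z_*=1/R$, and set
$$Q_0(w)=\frac{1-B(w/R)/B(1/R)}{1-w}.$$
Its error on the segment is at most $e^{-\alpha\omega_Rr+o(r)}$. Its modulus on $|w|=R$ is at most $e^{\alpha(1-\omega_R)r+o(r)}$. It is analytic and bounded by $C^r$ on $|w|\le R^{3/2}$. Its Taylor polynomial of degree $C'r$ is therefore within $e^{-\alpha r}$ of it on $|w|\le R$ when $C'$ is large. Take $r=\{1+o(1)\}\log(1/\delta)/(\alpha\omega_R)$. □

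**Lemma 3.** *Fix $\omega'\in(\omega(\lambda,\kappa),1)$. There are $\kappa'\in(1,\kappa)$ and an open interval $\mathcal I\supset[t_-,t_+]$ with the following property. For all large $T$ there is a real function*
$$g(t)=1+\sum_{l=1}^r\frac{\mu_l\,t}{1+b_lt},\qquad r=O(\log T),\qquad0<b_l\le-1/t_0(\lambda,\kappa'),$$
*such that $\sum_l|\mu_l|\le T$ and $\sup_{\mathcal I}|g|\le T^{1-1/\omega'}$.*

*Proof.* By continuity we can choose $\lambda'\in(\lambda,1)$, $\kappa'<\kappa$ and a finite $p_1$ so that (A.1), with
$$p_2=t_0(\lambda,\kappa'),\qquad p_3=(1-\sqrt{\lambda'})^2,\qquad p_4=(1+\sqrt{\lambda'})^2,$$
has a value $\bar\omega<\omega'$. Let $\mathcal I=(p_3,p_4)$ and $t(z)=1+\lambda'-\sqrt{\lambda'}(z+1/z)$. Apply Lemma 1 with $z_*=\sqrt{\lambda'}$ and with $S\subset(0,z_*)$ the preimage of $[p_1,p_2]$.

Since $B(1/z)=1/B(z)$, the function
$$g=\frac{B(z)+1/B(z)}{B(z_*)+1/B(z_*)}$$
is rational in $t$. It equals $1$ at $t=0$, is finite at infinity, and has only the simple poles $t(z_l)$. It therefore has the stated form with $b_l=-1/t(z_l)$. Comparing residues gives
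$$|\mu_l|\le CB(z_*)/|B'(z_l)|\le e^{\alpha\bar\omega r+o(r)}.$$
On $\mathcal I$ we have $|B|=1$, so $|g|\le2B(z_*)=e^{-\alpha(1-\bar\omega)r+o(r)}$. Take $r=\lceil\log T/(\alpha\omega')\rceil$. □

For the next lemma, let $\mathbf g_1,\dots,\mathbf g_k$ be independent standard Gaussian vectors of dimension at most $D$, where $D\ge k$. Put $H_i=\mathbf g_i\mathbf g_i^T-I$. A *path of length* $q\ge1$ is an expression
$$\mathbf v^TH_{i_1}M_1H_{i_2}\cdots M_{q-1}H_{i_q}\mathbf v',$$
where the vectors $\mathbf v,\mathbf v'$ and the matrices $M_l$ are nonrandom, possibly complex, and of norm at most one.

**Lemma 4.** *Take a product of $a\in\{1,2\}$ paths of lengths $q_1,\dots,q_a\le\bar q$. Let $Z$ be its sum over all choices of mutually distinct indices, with nonrandom weights in $[0,1]$. If $N$ is even, $N\bar q\le k^{1/10}$ and $k$ is large, then*
$$\|Z\|_N\le(CN\bar q)^{a/2}\prod_{l=1}^ak^{q_l/2}D^{(q_l-1)/2}.$$

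*Proof.* Expand $E|Z|^N$ as a sum of expectations of products of $aN$ paths. Draw a path of length $q$ as a line with $2q$ edges, one for each Gaussian factor. Its interior vertices alternate between $q$ sample vertices, which carry the indices, and $q-1$ matrix vertices.

Isserlis' formula sums over perfect matchings of the edges in which matched edges have the same sample index. Centering $H_i$ removes the matchings that pair the two edges at a sample vertex. Since the indices within a path are distinct, no two edges of the same path are matched.

For each matched pair of edges, link their sample ends, and link their other ends. The links form cycles of length at least two, and chains that end at endpoints of paths. A cycle of sample vertices allows at most $k$ choices of index. A cycle of matrix vertices contributes a trace of modulus at most $D$. A chain contributes a factor of modulus at most one.

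Call an interior vertex *irregular* if it is not in a cycle of length two. Share the factor $k$ or $D$ of each cycle equally among its vertices. A regular vertex then receives $k^{1/2}$ or $D^{1/2}$, and an irregular one at most $k^{1/3}$ or $D^{1/3}$. A matching with $t$ irregular vertices thus contributes at most
$$k^{-t/6}\Big\{\prod_lk^{q_l/2}D^{(q_l-1)/2}\Big\}^N.$$

Cut the paths at the irregular vertices, which leaves $aN+t$ segments. The two edges at a regular vertex are matched to the two edges at another regular vertex. The matching therefore pairs whole segments, each pair in one of at most two orientations. There are at most $F=2aN\bar q$ edges, so at most $F^t(2F)^{(aN+t)/2}$ matchings have $t$ irregular vertices. Since $F^{3/2}k^{-1/6}\to0$, summing over $t$ gives a factor of at most $2(2F)^{aN/2}$. □

**Lemma 5.** *Assume (C1) and $\log p=k^{o(1)}$. Fix $R>1$, and let $A$ be nonrandom with $|A|+2\le R^2k$. Let $Q$ have degree $L=O(\log k)$ and satisfy $\max_{|w|\le R}|Q(w)|\le\Lambda$, where $\Lambda\ge1$.*

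*(a) At each level, the average of $h_j(\mathbf i)$ over all tuples has mean $\varphi_j$ and variance at most $\Lambda^2k^{-1+o(1)}$.*

*(b) If the averages in (2.3) are taken over any $m'$ levels, then with probability at least $1-1/k$,*
$$|\widehat\Phi_j-\Phi_j|\le\tfrac12\Phi_j+\frac{\Lambda^2k^{o(1)}}{k\sqrt{m'}}\qquad\text{for all }j.$$

*Proof.* Fix a level and $j$. Write $y_i=\mathbf f_y^T\mathbf g_i$, $x_{ij}=\mathbf f_j^T\mathbf g_i$ and $\mathbf x_{iA}=F\mathbf g_i$, with $\mathbf g_i$ standard Gaussian of dimension at most $D=R^2k$. Put $\Delta=I-\Sigma_{AA}$. The factors of $h_j$ are
$$I-\mathbf x_{iA}\mathbf x_{iA}^T=\Delta-FH_iF^T,\qquad\mathbf x_{iA}y_i=\boldsymbol\gamma_A+FH_i\mathbf f_y,$$
$$x_{ij}\mathbf x_{iA}^T=\Sigma_{jA}+\mathbf f_j^TH_iF^T,\qquad x_{ij}y_i=\gamma_j+\mathbf f_j^TH_i\mathbf f_y.$$
Expand in the $H_i$. The constant term is $\varphi_j$. After averaging, the indices that remain in any term run uniformly over distinct values, whatever their original positions. We may therefore collect the terms with $q$ inner factors $N_l=-FH_{i_l}F^T$. With $G_w=(wI-\Delta)^{-1}$, expansion in powers of $1/w$ gives
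$$\sum_lc_l\sum_{l_0+\dots+l_q=l-q}\Delta^{l_q}N_q\cdots\Delta^{l_1}N_1\Delta^{l_0}=\frac1{2\pi\mathrm i}\oint_{|w|=R}Q(w)\,G_wN_q\cdots G_wN_1G_w\,dw.$$

On the contour, $\|G_w\|\le1/(R-1)$. The matrix between any two consecutive factors $H_i$ is $F^TG_wF$. Since $FF^T=I-\Delta$ and the eigenvalues of $\Delta$ lie in $[0,1)$,
$$\|F^TG_wF\|\le\max_{0\le x\le1}\frac{1-x}{R-x}=\frac1R.\tag{A.2}$$
The nonconstant part of $h_j$ is thus a linear combination, of total weight at most $C(L+2)\Lambda$, of terms $R^{-(q-1)}\times$(a path of length $q\le L+2$).

Take $N=2\lceil\log(pk)\rceil$. There are at least $k^q/2$ distinct $q$-tuples when $q=O(\log k)$, and
$$k^{-q}R^{-(q-1)}k^{q/2}D^{(q-1)/2}=k^{-1/2}.$$
Lemma 4 now shows that the average of $h_j$ is $\varphi_j+U_1$ and that
$$T_j=\varphi_j^2+2\varphi_jU_1+U_2,$$
where $U_1$ and $U_2$ have mean zero, $\|U_1\|_N\le\sigma$, $\|U_2\|_N\le\sigma^2$ and $\sigma=\Lambda k^{-1/2+o(1)}$. This proves (a).

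The levels are independent, so Rio's inequality gives
$$\|\widehat\Phi_j-\Phi_j\|_N\le\sqrt{N/m'}\,\big(2\sigma\Phi_j^{1/2}+\sigma^2\big).$$
Now use $P(|Z|>e\|Z\|_N)\le e^{-N}$, a union bound over $j$, and the arithmetic–geometric mean inequality. This proves (b). □

The proof uses only joint normality, the eigenvalue bounds on $\Sigma_{AA}$, and bounded variances. It therefore remains valid when $y$ and $x_j$ are the same variable.

**Lemma 6.** *In the setting of Lemma 5, let $\Lambda=k^{O(1)}$ and $N=2\lceil\log(pk)\rceil$. For any fixed $C_0$, a randomized algorithm with $k^{O(1)}$ arithmetic operations returns $\widetilde T_j$ with $\|\widetilde T_j-T_j\|_N\le k^{-C_0}$.*

*Proof.* Color the observations independently and uniformly with $\ell=2L+4$ colors. In the average defining $T_j$, replace by zero each term whose indices do not all have different colors, and divide by $\ell!/\ell^\ell\ge e^{-\ell}$. The result $T_j^\circ$ has mean $T_j$ given the data.

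The product $h_j(\mathbf i)h_j(\mathbf i')$ is a sum of $O(\ell^2)$ products of $\ell$ matrices, each depending on at most one index. Dynamic programming over sets of colors therefore computes $T_j^\circ$ in $2^\ell k^{O(1)}=k^{O(1)}$ operations.

Given the coloring, expansion in the $H_i$ produces at most $C^\ell$ terms. Each is a constant or a weighted sum covered by Lemma 4, and $|c_l|\le\Lambda$. Hence $\|T_j^\circ\|_N\le k^{O(1)}$. By Rio's inequality, the mean over polynomially many independent colorings has the required accuracy. □

Taking $C_0$ large preserves Lemma 5(b) whenever $m'=k^{O(1)}$. The last lemma supplies all the lower bounds.

**Lemma 7.** *Let $|A|=s$, $k/s\to\lambda\in(0,1)$ and $m=k^{O(1)}$. Label $N\ge1$ predictors outside $A$ as $1,\dots,N$, where $N=o(k/\log k)$. Suppose $\theta>0$ and $k^{-C}\le\theta^2\le(k\sqrt m)^{-\omega-\eta}$ for a fixed $\eta>0$. There are priors $\pi_0,\dots,\pi_N$ on Gaussian models with the following properties.*

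*(a) With $\pi_j$-probability tending to one, uniformly in $j$, condition (C1) holds and $s\beta_i(u)^2\in[1/2,3]$ for all $i\in A$ and all $u$. On this event, $\mathcal M_*=A$ if $j=0$. If $j\ge1$, then $\mathcal M_*=A\cup\{j\}$, $\theta^2\le\beta_j(u)^2\le2\theta^2$, $\rho_j^*=\theta^2$, and all other utilities are zero.*

*(b) The marginal laws $P_j$ of the data satisfy $\max_j\operatorname{TV}(P_j,P_0)\to0$.*

*Proof.* Choose $\omega<\omega'<\min(1,\omega+\eta)$. Take $g$ from Lemma 3 with $T=k^{-\eta'}/\theta$, where $\eta'>0$ is a small constant. Then $r=O(\log k)$ and
$$\theta\sum_l|\mu_l|\le k^{-\eta'},\qquad k\sqrt m\,\sup_{\mathcal I}(\theta g)^2\le k\sqrt m\,\theta^{2/\omega'}k^{2\eta'/\omega'}\to0.\tag{A.3}$$
The parameters of different levels are drawn independently, so we describe one level.

*Step 1. The prior.* Let $V=(V_0,\dots,V_N)$, where each $V_i$ is an $s\times r$ matrix with columns $\mathbf v_{il}$. Put
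$$\Omega=I+\sum_{i,l}b_l\mathbf v_{il}\mathbf v_{il}^T.$$
Give $V$ the density proportional to
$$\exp(-s\|V\|_F^2/2)\,(\det\Omega)^{-k/2}.$$
Given $V$, let $\mathbf x_A$ be centered Gaussian with covariance $\Omega^{-1}$.

Define $a_l=(\theta|\mu_l|)^{1/2}$, $a_l'=\operatorname{sign}(\mu_l)a_l$ and $\boldsymbol\beta^\circ=s^{-1/2}(1,\dots,1)^T$. Draw an independent random sign $\varsigma$ for the level. Under $\pi_j$, set
$$x_i=\mathbf x_A^TV_i\mathbf a'+\xi_i\quad(1\le i\le N),$$
$$y=\mathbf x_A^T\boldsymbol\beta^\circ+\varsigma\big\{\mathbf x_A^TV_j\mathbf a+\theta\xi_j+(1-\theta^2)^{1/2}\xi\big\}.\tag{A.4}$$
Here $\xi,\xi_0,\dots,\xi_N$ and all remaining predictors are independent standard normal variables, independent of $\mathbf x_A$. Finally, multiply all predictors by $\sqrt{c'}$, for a fixed $c'$ with $\max(1/2,\kappa'/\kappa)<c'<1$. This does not affect total variation, and the formulas below refer to the unscaled variables.

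Let $X$ be the $k\times s$ matrix of observations of $\mathbf x_A$. The determinant in the prior cancels the determinant in the likelihood. The joint density of $(V,X)$ is therefore proportional to
$$\exp\Big\{-\tfrac12\|X\|_F^2-\tfrac12\sum_{i,l}\mathbf v_{il}^T(sI+b_lX^TX)\mathbf v_{il}\Big\}.$$
Hence, given $X$, the columns of $V$ are independent centered Gaussian vectors with
$$\operatorname{cov}(\mathbf v_{il}\mid X)=(sI+b_lX^TX)^{-1}\preceq I/s.\tag{A.5}$$

*Step 2. Proof of (a).* Each estimate in this step fails with probability at most $e^{-k^c}$. They therefore hold at all levels simultaneously with probability tending to one.

Given $X$, for any unit vector $\mathbf w$, the vector $V\mathbf w$ is Gaussian with covariance at most $I/s$. Its squared norm deviates from its conditional mean by more than $x\le1$ with probability at most $2e^{-csx^2}$. Since $V$ has $(N+1)r=o(s)$ columns, a union bound over a $1/4$-net gives $\|V^TV-E(V^TV\mid X)\|=o(1)$. Thus $V^TV$ is within $o(1)$ of its diagonal in operator norm, and $\|V\|\le1+o(1)$.

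Let $\mathbf v$ be a column with weight $b$, and put $\tau=\|\mathbf v\|^2$. With $D_b$ the diagonal matrix of all the weights, $V^T\Omega^{-1}V=V^TV(I+D_bV^TV)^{-1}$. Hence $\mathbf v^T\Omega^{-1}\mathbf v=\tau/(1+b\tau)+o(1)$.

Given $X$, the variable $s\tau+b\|X\mathbf v\|^2$ is $\chi_s^2$. Given $V$, the variable $\|X\mathbf v\|^2/(\mathbf v^T\Omega^{-1}\mathbf v)$ is $\chi_k^2$. Uniformly over the columns, it follows that
$$\tau+\lambda\frac{b\tau}{1+b\tau}=1+o(1).$$
So $x=b\tau$ satisfies $x/\{1-\lambda x/(1+x)\}=b+o(1)$. The left side is strictly increasing in $x$, and it equals $-1/t_0(\lambda,\kappa')$ at $x=\kappa'-1$. Therefore $b\tau\le\kappa'-1+o(1)$, and
$$I\preceq\Omega\preceq\{\kappa'+o(1)\}I.$$

By (A.3), $\|\mathbf a\|^2=\|\mathbf a'\|^2\le k^{-\eta'}$, so the matrix with columns $V_i\mathbf a'$ has norm $o(1)$. The covariance of all the predictors thus has its eigenvalues in $[1/\kappa'-o(1),1+o(1)]$. After scaling, they lie in $[1/\kappa,1]$. Also $\operatorname{var}(y)\le2+o(1)$ and $\operatorname{var}(\varepsilon)\ge1-\theta^2$, so (C1) holds.

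For $j\ge1$, the regression of $y$ on all the predictors has $\beta_j=\varsigma\theta$ and $\boldsymbol\beta_A=\boldsymbol\beta^\circ+\varsigma V_j(\mathbf a-\theta\mathbf a')$. For $j=0$, it has $\boldsymbol\beta_A=\boldsymbol\beta^\circ+\varsigma V_0\mathbf a$. All other coefficients vanish. By (A.5), given $X$ and $\varsigma$, the entries of $\boldsymbol\beta_A-\boldsymbol\beta^\circ$ are centered Gaussian with variance at most $Ck^{-\eta'}/s$. They are therefore all $o(s^{-1/2})$. The utilities can be read from (A.4). This proves (a).

We also need the spectrum of $W=XX^T/s$. The matrix $\Omega^{-1}$ is at most $I$, and at least the projection onto the orthogonal complement of the columns of $V$. Given $V$, the matrix $sW$ therefore lies between standard Wishart matrices with $s-o(s)$ and $s$ degrees of freedom. By the singular value bound, all eigenvalues of $W$ lie in $\mathcal I$.

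*Step 3. Proof of (b).* The law of $X$ is the same under every $P_j$. Condition on $X$ at all levels, and suppose that every $W$ has its spectrum in $\mathcal I$.

By (A.5), the vectors $X\mathbf v_{il}$ are independent and Gaussian with covariances $W(I+b_lW)^{-1}$. Given $\varsigma$, the data vectors of $y-\mathbf x_A^T\boldsymbol\beta^\circ,x_1,\dots,x_N$ are thus jointly Gaussian. Each has covariance
$$I+\sum_la_l^2\,W(I+b_lW)^{-1}\succeq I.$$
Under $P_0$ they are independent. Under $P_j$ the only nonzero cross-covariance is between the response and $x_j$, and it equals
$$\varsigma\Big\{\theta I+\sum_la_la_l'\,W(I+b_lW)^{-1}\Big\}=\varsigma\,\theta\,g(W).$$

In an eigenbasis of $W$, these two vectors form $k$ independent normal pairs with correlations $\varsigma\varrho_i$, where $|\varrho_i|\le\sup_{\mathcal I}|\theta g|$. The likelihood ratios of two standardized normal pairs with correlations $\varrho$ and $\varrho'$, relative to independence, have inner product $(1-\varrho\varrho')^{-1}$. After averaging over $\varsigma$, the chi-squared divergence for one level is
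$$\frac12\Big\{\prod_i(1-\varrho_i^2)^{-1}+\prod_i(1+\varrho_i^2)^{-1}\Big\}-1\le C\Big(\sum_i\varrho_i^2\Big)^2=o(1/m)$$
by (A.3). The levels are conditionally independent, so the divergence for the whole sample tends to zero. The conditioning event has probability tending to one, and (b) follows. □

### Appendix B: Proofs of Theorems 1, 2 and 3

Let $\boldsymbol\varphi^\circ$ be defined as in (2.2) with the exact inverse $\Sigma_{AA}^{-1}$, and define $\Phi_j^\circ$ from it as in (2.3). Under (C1) we have $\|\boldsymbol\gamma\|^2\le K$. A polynomial from Lemma 2 with accuracy $\delta$ therefore gives, at every level,
$$\|\boldsymbol\varphi-\boldsymbol\varphi^\circ\|^2\le2K\delta^2.\tag{B.1}$$

**Proof of Theorem 1.** For (i), choose $R>\lambda^{-1/2}$ with $\omega_R>\omega-\eta/2$. Take $Q$ from Lemma 2 with $\delta^2=(k\sqrt m)^{-\omega_R}$. The additive error in Lemma 5(b) is then
$$\frac{\delta^{2-2/\omega_R}k^{o(1)}}{k\sqrt m}=\delta^2k^{o(1)}.$$
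For $j\notin A$ we have $\varphi_j^\circ=\operatorname{cov}(x_j,y\mid\mathbf x_A,u)$. Both conditional variances are bounded above and below by (C1), so $c\rho_j^*\le\Phi_j^\circ\le C\rho_j^*$. Together with (B.1), this shows that with probability at least $1-1/k$,
$$c\rho_j^*-\delta^2k^{o(1)}\le\widehat\Phi_j\le C\rho_j^*+\delta^2k^{o(1)}\qquad\text{for all }j\notin A.$$
The claim follows from (2.5).

For (ii), choose $N$ with $d/N\to0$ and $N=o(k/\log k)$. Apply Lemma 7 with $\theta^2=(k\sqrt m)^{-\omega-\eta}$. Then
$$\frac1N\sum_{j=1}^NP_j(j\in\widehat{\mathcal M})\le\frac1N\sum_{j=1}^NP_0(j\in\widehat{\mathcal M})+o(1)\le\frac dN+o(1)\to0.\tag{B.2}$$
Each $\pi_j$ with $j\ge1$ puts mass $1-o(1)$ on the stated class, which proves (ii). □

**Proof of Theorem 2.** We prove (i) in three steps and (ii) in a fourth.

Each batch has $m'=k^{\nu+o(1)}$ levels. By (C3) and Hoeffding's inequality for sampling without replacement, with probability tending to one, the average of $\beta_j(u)^2$ is at least $1/(2Ks)$ in every batch and for every $j\in\mathcal M_*$. Condition on such a partition.

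In Steps 1 and 2, suppose that the polynomial has accuracy $\delta$, put $\mathcal E=s\delta^2$, and assume that in each batch
$$|\widehat\Phi_j-\Phi_j|\le\tfrac12\Phi_j+o(1/s)\qquad\text{for all }j.\tag{B.3}$$
Step 3 verifies this assumption. The constants in Steps 1 and 2 depend only on $\kappa$ and $K$.

Write $w_j=(s\Phi_j)^{1/2}$ and $w_j^\circ=(s\Phi_j^\circ)^{1/2}$. By (B.1), $\sum_j(w_j-w_j^\circ)^2\le2K\mathcal E$. By (B.3), a predictor passes the threshold if $w_j\ge2c_*$ and fails it if $w_j\le c_*/2$.

*Step 1. Additions.* Let $\mathcal R=\mathcal M_*\setminus A$. At each level, $\boldsymbol\varphi^\circ_{A^c}$ equals $\operatorname{cov}(\mathbf x_{A^c}\mid\mathbf x_A,u)\,\boldsymbol\beta_{A^c}$, and this covariance matrix has its eigenvalues in $[1/\kappa,1]$. Hence
$$\|\boldsymbol\varphi^\circ_{A^c}\|^2\le K|\mathcal R|/s,\qquad\sum_{j\in\mathcal R}\beta_j\varphi_j^\circ\ge\|\boldsymbol\beta_{\mathcal R}\|^2/\kappa.$$
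Average over the batch and use $|\beta_j|\le(K/s)^{1/2}$. This gives
$$\sum_{j\notin A}w_j^2\le C(|\mathcal R|+\mathcal E),\qquad\sum_{j\in\mathcal R}w_j^\circ\ge4c_*|\mathcal R|.$$

By the first bound, a round adds at most $C(|\mathcal R|+\mathcal E)$ predictors. If $|\mathcal R|\ge2K\mathcal E/c_*^2$, the second bound gives $\sum_{j\in\mathcal R}w_j\ge3c_*|\mathcal R|$. The terms with $w_j\ge2c_*$ then sum to at least $c_*|\mathcal R|$. By the Cauchy–Schwarz inequality and the first bound, there are at least $c|\mathcal R|$ such terms, and all of these predictors are added.

Thus $|\mathcal R|$ decreases geometrically until it is at most $C\mathcal E$, which happens within $J$ rounds. If $\mathcal R_0$ is the set missing at the start, the $J$ rounds add at most $C(|\mathcal R_0|+J\mathcal E)$ predictors in total.

*Step 2. Deletions.* We have $\boldsymbol\varphi_A^\circ-\boldsymbol\beta_A=\Sigma_{AA}^{-1}\Sigma_{A\mathcal R}\boldsymbol\beta_{\mathcal R}$, and now $|\mathcal R|\le C\mathcal E$. Let $\bar w_j^2$ be the batch average of $s\beta_j(u)^2$. Then
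$$\sum_{j\in A}(w_j-\bar w_j)^2\le C\mathcal E.$$
Active predictors have $\bar w_j\ge(2K)^{-1/2}\ge4c_*$, and inactive ones have $\bar w_j=0$. Each wrong decision therefore contributes at least $c_*^2/4$ to the sum. After the deletions,
$$|A\,\triangle\,\mathcal M_*|\le C\mathcal E.\tag{B.4}$$

*Step 3. Choice of the polynomials.* The current set $A$ is independent of the data in the next batch. By Lemmas 2 and 5, (B.3) holds for that batch with probability at least $1-1/k$, provided that
$$|A|+2\le R^2k,\qquad\delta^{2-2/\omega_R}\le k^{\nu/2-c}\quad\text{for some fixed }c>0.\tag{B.5}$$
There are only $2J+2$ batches, so it suffices to verify (B.5) inductively along the rounds.

In the first phase take $\delta^2=s^{-\eta_1}$, with $0<\eta_1<1$. Then $J\mathcal E=o(s)$, and Step 1 keeps $|A|\le C_1s$, where $C_1\ge1$ does not depend on $\eta_1$. Fix $R_1^2>C_1/\lambda$. Then choose $\eta_1$ with $\eta_1(1/\omega_{R_1}-1)<\nu/2$, and let $Q_1$ be the polynomial of Lemma 2. Condition (B.5) holds, and (B.4) shows that this phase ends with $|A\,\triangle\,\mathcal M_*|=o(s)$.

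In the second phase take $\delta^2=s^{-1-\eta_2}$, with $\eta_2>0$. Step 1 now keeps $|A|\le s+o(s)$. Since $\lambda>\lambda_*$, we have $1/\omega-1<\nu/2$. We can therefore choose $R_2>\lambda^{-1/2}$ and $\eta_2$ with
$$(1+\eta_2)(1/\omega_{R_2}-1)<\nu/2.$$
Let $Q_2$ be the corresponding polynomial. Condition (B.5) holds again. Now $\mathcal E=s^{-\eta_2}\to0$, so (B.4) gives $\widehat{\mathcal M}=\mathcal M_*$. All bounds are uniform over the class, which proves (i).

*Step 4. The lower bound.* If $\lambda<\lambda_*$, then $1/s\le(k\sqrt m)^{-\omega-\eta}$ for some $\eta>0$ and all large $k$. Apply Lemma 7 with a set $A$ of size $s-1$, with $\theta^2=1/s$, and with $N=o(k/\log k)$ such that $(d+1)/N\to0$. Under each $\pi_j$, conditions (C1) and (C3) hold with probability tending to one.

A set of size at most $s+d$ that contains $A$ has at most $d+1$ other members. As in (B.2),
$$\frac1N\sum_{j=1}^NP_j\big(A\cup\{j\}\subset\widehat{\mathcal M}\big)\le\frac{d+1}N+o(1)\to0.$$
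This proves (ii). □

**Proof of Theorem 3.** Fix $R>\lambda^{-1/2}$ and take $\delta^2=k^{-\omega_R}$. By Lemmas 2 and 5(a), any partial covariance or partial variance of $y$ and $x_1$, given a set of predictors, can be estimated with mean squared error at most
$$C\delta^2+\delta^{2-2/\omega_R}k^{-1+o(1)}=k^{-\omega_R+o(1)}.$$
The error variance is such a quantity. Also $\beta_1=\operatorname{cov}(y,x_1\mid\mathbf x_{-1})/\operatorname{var}(x_1\mid\mathbf x_{-1})$, with a bounded numerator and a denominator in $[1/\kappa,1]$. Projecting the estimated denominator onto this interval gives the same rate for the ratio. Letting $R\downarrow\lambda^{-1/2}$ proves the upper bounds.

For the lower bounds, apply Lemma 7 with $m=N=1$ and $\theta^2=k^{-\omega-\eta}$. To treat $\beta_1$, let $A$ consist of the other $s-1$ predictors. Then $\beta_1=0$ under $\pi_0$ and $|\beta_1|\ge\theta$ under $\pi_1$.

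To treat the error variance, take $|A|=s$. Use the scaled $\mathbf x_A$ as the predictors, and the sum $y+x_1$ of the unscaled variables in (A.4) as the response. Its variance is at most $3+o(1)$, so (C1) holds with prior probability tending to one. Its error variance is $2$ under $\pi_0$ and $2\pm2\theta$ under $\pi_1$.

In both cases the targets under the two priors are at least $\theta$ apart, while the total variation distance between the laws of the data tends to zero. Any estimator therefore errs by at least $\theta/2$ with probability at least $1/2-o(1)$ at some model satisfying (C1). The minimax risk is at least $ck^{-\omega-\eta}$, and $\eta>0$ is arbitrary. □
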